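# Repaying Exploration in Dynamic Matching Bandits: The Three Rates of the Social Welfare Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a matching platform explores, some agents receive worse partners than their stable ones and others receive better ones. Li, Wang, Cheng and Sun (2022) measure the net effect by the *social welfare gap*, the sum of the absolute values of the agents' cumulative regrets. We ask how small this gap can be if the platform deliberately repays the losses it causes. For linear scores, Gaussian noise and finitely many market states with generic probabilities, we answer the question for almost every preference parameter. The optimal gap is bounded, of order $\sqrt{\log T}$, or of order $\log T$. Two subspaces determine which case holds, and we find the exact leading constant in both unbounded cases. A single policy attains all three rates without knowing the case. The gap can be bounded even when $\Omega(\log T)$ unstable matchings are unavoidable. For general context distributions with separated scores, we also give a polynomial-time algorithm whose gap is $O(\sqrt{\log T})$ unless the stable matching always maximizes one fixed weighted sum of scores.

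**Key words:** Dynamic matching, Contextual bandits, Social welfare gap, Asymptotic optimality

## 1. Introduction

Platforms for hiring and freelance work learn what firms want by making matches and observing the results. The firms bear the cost of these experiments. A platform that serves them repeatedly may therefore wish to promise each firm the total score it would have earned had all preferences been known from the start.

With a single agent, a loss from exploration is permanent, because no arm is better than the benchmark. A market is different. Competition can deny an agent arms that she prefers to her stable partner, which Li et al. (2022) call *super-optimal* arms. Their simulations show that such arms can make cumulative regret fall. To compare policies they introduce the social welfare gap $\sum_i|R_i(T)|$, in which absolute values are taken after summing over time.

Their algorithm does not exploit this cancellation, and their logarithmic lower bound is derived for that algorithm. This leaves a natural question. *Can a platform repay the cost of exploration using matchings alone, and how accurately?*

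### 1.1. Major Contributions

1. **Repayment Algorithm.** A step of maximum-weight matchings between learning and exploitation reduces the gap from order $h$, the learning length, to order $\sqrt h$ (Theorem 4.1).
2. **Classification.** We divide markets into *free*, *repayable* and *costly* ones (Section 5). Each class occurs on an open set of parameters (Section 7).
3. **Upper Bound.** One policy has gap $O(1)$, at most $(c+o(1))\sqrt{\log T}$, and at most $(c+o(1))\log T$ on the three classes, where $c$ is the value of an explicit program (Theorem 6.1).
4. **Instance-Dependent Lower Bound.** No consistent policy improves either constant on a set of positive measure (Theorem 6.2).

### 1.2. Related Work

**Learning in Two-Sided Markets.** Liu et al. (2020) formalized stable regret, and Kong and Li (2023) obtained logarithmic agent-optimal regret in general static markets. With stochastic contexts, Lin et al. (2026) obtain $O(\log^2T)$ regret without knowing the preference gap, and $O(\log T)$ under an eigenvalue condition. These analyses charge for every exploration round. Cen and Shah (2022) compensate agents through monetary transfers, which we do not allow.

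The closest exact result is that of Xu et al. (2026). They characterize the attainable logarithmic regret vectors in static serial dictatorships where agents have distinct favorite arms. All regrets are nonnegative there, and they show that a common priority order rules out complete cancellation. We allow arbitrary priorities and dynamic contexts, which makes repayment possible. To our knowledge, the $\sqrt{\log T}$ regime and the classification are new.

**Bandit Exploration and Estimation.** Our information constraints are those of Lai and Robbins (1985) and Graves and Lai (1997). Hao et al. (2020) developed them for one contextual agent and showed that regret can be bounded when the optimal profiles span the space. That span is the starting point of our iteration in Section 5.

The repayment step is Blackwell's (1956) approachability strategy applied to estimated regrets. Rounding cumulative targets follows Garivier and Kaufmann (2016). Our almost-everywhere lower bound adapts the classical Bayesian argument against superefficiency (see van der Vaart 1998, Chapter 8).

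**Notations.** We write $L=\log T$ with $T\ge3$. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. The orthogonal projections onto $Y$ and $Y^\perp$ are $P_Y$ and $P_Y^\perp$, and $A^+$ is the pseudoinverse. Constants $C,c_0>0$ may change between lines and never depend on $T$.

## 2. Dynamic Matching Problem

### 2.1. Environment

There are $N$ agents and $K\ge N$ arms. Each arm has a fixed, known, strict ranking of the agents. Market states $z_1,z_2,\dots$ are i.i.d. In state $z$ the arms have distinct observed profiles $x_1(z),\dots,x_K(z)\in\mathbb R^d$. Agent $i$ scores a profile $x$ by $\theta_i^\top x$, where $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^{Nd}$ is unknown.

A matching is an injection from agents to arms. Let $\Theta$ be the set of parameters that produce no ties. For $\theta\in\Theta$, the *stable rule* $\bar m_\theta$ assigns to each state its agent-optimal stable matching, computed by deferred acceptance (Gale and Shapley 1962). Agent $i$'s profile under this rule is $\bar x_i^\theta(z)$.

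### 2.2. Matching Protocol

The platform knows $T$. In round $t$ it sees $z_t$, chooses a matching $m_t$, and observes each agent's score plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$ known. The regret and the expected social welfare gap are
$$R_i(T)=\sum_{t=1}^T\theta_i^\top\big(\bar x_i^\theta(z_t)-x_{m_t(i)}(z_t)\big),\qquad G_T(\theta)=\mathbb E_\theta\sum_{i=1}^N|R_i(T)|.$$
Gains offset losses only for the same agent on the same sample path. A policy is *consistent* if $G_T(\theta)=o(T^\alpha)$ for all $\alpha>0$ and $\theta\in\Theta$.

## 3. Challenges and Resolutions

### 3.1. Pitfall: Counting Exploration Rounds

Consider the following static market. It is the misestimated market in the UCB counterexample of Li et al. (2022).

| Agent | Ranking of arms | Arm | Ranking of agents |
|---|---|---|---|
| 1 | $1>\mathbf 2>3$ | 1 | $2>3>1$ |
| 2 | $2>\mathbf 1>3$ | 2 | $1>2>3$ |
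| 3 | $1>\mathbf 3>2$ | 3 | $3>1>2$ |

Stable partners are in bold. Section 7.1 shows that, whatever the scores, some mixture of matchings samples every pair and gives every agent exactly her stable score. The number of exploration rounds therefore does not determine the gap.

### 3.2. Challenge 1: Debts Must Be Estimated

After $h$ exploration rounds, the explored scores are known to precision $h^{-1/2}$, so the debts are known to precision $\sqrt h$. Further exploration improves the precision but also creates new debt. We express this trade-off as an experimental design problem.

### 3.3. Challenge 2: Repayment in Kind

If the profiles an agent receives sum to the profiles she was owed, she is repaid whatever $\theta$ is. Such exploration is free. What it reveals can be used to price further exploration, which then becomes free as well. We describe the end of this process by a fixed point.

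## 4. Learn–Repay–Exploit Algorithm

**Learning Step.** Play $h$ uniformly random matchings and compute the least squares estimate $\hat\theta$. Define the ledger
$$Q_i(t)=\sum_{s\le t}\hat\theta_i^\top\big(\bar x_i^{\hat\theta}(z_s)-x_{m_s(i)}(z_s)\big).$$

**Repayment Step.** While $|Q(t-1)|>\sqrt h$, play a matching that maximizes $\sum_iQ_i(t-1)\,\hat\theta_i^\top x_{m(i)}(z_t)$.

**Exploitation Step.** Play $\bar m_{\hat\theta}$ for the remaining rounds.

Each round needs at most one assignment problem and one run of deferred acceptance. The speed of repayment is governed by
$$\gamma=\min_{\alpha\in\mathbb R^N,\,|\alpha|=1}\ \mathbb E_z\max_m\sum_i\alpha_i\theta_i^\top\big(x_{m(i)}(z)-\bar x_i^\theta(z)\big)\ge0.$$
It vanishes exactly when the stable matching almost surely maximizes a fixed nonzero weighted sum of scores, with weights of either sign.

**Theorem 4.1.** *Let the states have any distribution such that, almost surely, $|x_j|\le1$ and $|\theta_i^\top(x_j-x_k)|\ge\rho>0$ for all $i$ and $j\ne k$. Suppose $\mathbb E[K^{-1}\sum_jx_jx_j^\top]\succeq\phi I$ with $\phi>0$, and $\gamma>0$. Put $b=2|\theta|+\rho$. If $h=\lceil AL\rceil$ with $A$ a sufficiently large constant, then*
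$$G_T(\theta)\le\sqrt{Nh}\left[1+2\sigma\sqrt{\frac{2Nd}{\phi}}\Big(1+\frac{4b}\gamma\Big)\right]+O(1)=O(\sqrt{\log T}).$$

The proof is in Appendix A.

## 5. Connection Between Exploration and Repayment

From now on there are finitely many known states, with probabilities $p_z>0$. Without loss of generality their profiles span $\mathbb R^d$. The set $\Theta$ is then a finite union of open convex *chambers*, and the stable rule is constant on each. Fix $\theta\in\Theta$ and let
$$\mathrm{Alt}(\theta)=\{\lambda\in\Theta:\bar m_\lambda\ne\bar m_\theta\}.$$

### 5.1. Plans

An *action* $a=(z,m)$ is a state together with a matching. It gives agent $i$ the profile $x_i^a=x_{m(i)}(z)$. A *plan* $w$ assigns a nonnegative weight to every action. Its debt, regret and information are
$$D_i(w)=\sum_{a=(z,m)}w_a\big(\bar x_i^\theta(z)-x_i^a\big),\qquad r_i(w)=\theta_i^\top D_i(w),$$
$$\Phi_i(w)=\sum_aw_ax_i^ax_i^{a\top},\qquad \|u\|_w^2=\frac1{2\sigma^2}\sum_iu_i^\top\Phi_i(w)u_i.$$
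We also write $r_i^\vartheta(w)=\vartheta_i^\top D_i(w)$, with $D$ still defined by $\bar m_\theta$. If $n$ counts the actions played, then $R(T)=r(n)$. A plan is *balanced* if $r(w)=0$.

A *profile subspace* is a product $X=X_1\times\dots\times X_N$ in which each factor is spanned by a possibly empty set of profiles. An *$X$-plan* is a balanced plan with $D(w)\in X$. Let $E(X)$ be the union of the supports of all $X$-plans. Sums of $X$-plans are $X$-plans, so some $X$-plan has support $E(X)$. Define
$$\Gamma(X)=\prod_i\operatorname{span}\{x_i^a:a\in E(X)\}.$$
A platform that knows $P_X\theta$ can check that an $X$-plan is balanced. By running such plans it learns $P_{\Gamma(X)}\theta$.

### 5.2. Types of Markets

The map $\Gamma$ is monotone. Hence the sequence $V^0=\{0\}$, $V^\ell=\Gamma(V^{\ell-1})$ increases to a fixed point $V=V^q$ for some $q\ge1$. Put $U=\Gamma(\mathbb R^{Nd})$. Then $V\subseteq U$, and $V_i$ contains all of agent $i$'s stable profiles. Informally, $V$ can be learned for free and $U$ can be learned on credit.

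For a profile subspace $Y$, define
$$H_Y=\{u\perp Y:\theta+u\in\mathrm{Alt}(\theta)\},\qquad W_Y=\{w:\|u\|_w\ge1\text{ for all }u\in H_Y\},$$
$$s_i^Y(w)=\sup\{v^\top D_i(w):v\perp Y_i,\ v^\top\Phi_i(w)v\le1\}.$$
Thus $H_Y$ is empty when $P_Y\theta$ determines the stable rule. The quantity $\sigma s_i^Y(w)$ is the standard error with which the observations of plan $w$ estimate its own regret $r_i(w)$, when $P_Y\theta$ is known. We write $s_i^0$ when $Y=\{0\}$.

**Definition 5.1 (Types of Markets).** The parameter $\theta$ is

- *free* if $H_V=\emptyset$;
- *repayable* if $H_V\ne\emptyset$ and $H_U=\emptyset$, in which case
$$c(\theta)=\sigma\sqrt{2/\pi}\ \inf\Big\{\sum_is_i^V(w):w\in W_V,\ r(w)=0\Big\};$$
- *costly* if $H_U\ne\emptyset$, in which case $c(\theta)=\inf\{|r(w)|_1:w\in W_U\}$.

**Remark 5.1.** If $\gamma>0$, the regret vectors of the actions lie in no closed half-space through the origin, so they generate $\mathbb R^N$ as a cone. Every plan can then be enlarged to a balanced one. Hence $U=\mathbb R^{Nd}$ and $\theta$ is not costly.

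In a serial dictatorship, and in particular when $N=1$, induction down the priority order shows that balanced plans use only the stable rule. Then $U=V$ and the repayable class is empty.

## 6. Optimal Social Welfare Gap

### 6.1. Regularity Conditions

Let $\nu_i(\theta)=\sum_zp_z\bar x_i^\theta(z)$. The following assumption is used only for the lower bounds.

**Assumption 6.1 (Distinct Mean Profiles).** If $\bar m_\lambda\ne\bar m_\theta$, then $\nu(\lambda)\ne\nu(\theta)$.

It holds in every static market. It also holds for almost every $p$, since it asks that finitely many nonzero linear functions of $p$ do not vanish.

**Definition 6.1 (Regular Parameter).** We call $\theta\in\Theta$ *regular* if the following hold for all profile subspaces $X$, all chambers $\mathcal C$, all $\lambda\in\Theta$ and all $i$.

- (R1) $P_X\theta$ is not on the boundary of $P_X\mathcal C$ in $X$.
- (R2) Every minor of the matrix of $w\mapsto(r^\vartheta(w),P_X^\perp D(w))$ that vanishes at $\vartheta=\theta$ vanishes for all $\vartheta$.
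- (R3) If $\nu_i(\lambda)\ne\nu_i(\theta)$, then $\theta_i^\top(\nu_i(\lambda)-\nu_i(\theta))\ne0$.

Almost every parameter is regular, because boundaries of convex sets and zero sets of nonzero polynomials are null.

**Lemma 6.1.** *If $\theta$ is regular and not free, then $0<c(\theta)<\infty$.*

### 6.2. Upper Bound

**Theorem 6.1.** *There is a policy with $G_T(\theta)=O(\log^2T)$ for every $\theta\in\Theta$ such that, for every regular $\theta$,*
$$\begin{aligned}
&\sup_TG_T(\theta)<\infty&&\text{if $\theta$ is free},\\
&\limsup_{T\to\infty}G_T(\theta)/\sqrt{\log T}\le c(\theta)&&\text{if $\theta$ is repayable},\\
&\limsup_{T\to\infty}G_T(\theta)/\log T\le c(\theta)&&\text{if $\theta$ is costly}.
\end{aligned}$$

**Proof Outline.** Near a repayable parameter, we play a nearly optimal plan, estimate $\theta$, and add a small fraction of further rounds to balance the estimated regret. Near a free parameter, we explore $V^1,\dots,V^q$ at widely separated speeds, so that the pricing errors are summable. A selection procedure combines these local policies (Appendix C).

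The selection enumerates countably many policies and is meant to establish the optimal constants. We make no claim about its computational cost or its behavior at moderate horizons.

### 6.3. Instance-Dependent Lower Bound

**Theorem 6.2.** *Under Assumption 6.1, every consistent policy satisfies*

*(a) $\limsup_TG_T(\theta)/\sqrt{\log T}\ge c(\theta)$ for almost every repayable $\theta$;*

*(b) $\liminf_TG_T(\theta)/\log T\ge c(\theta)$ for every regular costly $\theta$.*

**Proof Outline.** A change of measure forces the normalized action counts to satisfy the information constraints. Under a Gaussian prior, each agent's regret is Gaussian given the history. Repayment can center this distribution but cannot remove its variance. A compactness argument turns these facts into a feasible plan (Appendix D).

**Remark 6.1.** The exceptional set in (a) cannot be removed. For any one regular repayable parameter, some consistent policy has bounded gap there (Appendix C.1). This is the analogue of Hodges' superefficient estimator.

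## 7. Examples

The asymptotic statements below are meant in the sense of Theorems 6.1 and 6.2.

### 7.1. A Static Market

Take the market of Section 3.1 with $x_j=e_j$, the standard basis of $\mathbb R^3$. Debts in unowned coordinates cannot cancel, so $V_i$ is spanned by agent $i$'s stable profile. Moreover, $s_i^V(w)^2$ is the total weight of the actions that move her.

Let $g_i$ be her gain from her first choice, $l_i$ her loss from her last choice, and $\kappa_i=g_i/l_i$. A balanced plan gives her the first choice with some weight $t_i$ and the last with weight $\kappa_it_i$. By Birkhoff's theorem, these weights come from a plan exactly when
$$t_1+t_3=(1+\kappa_2)t_2,\qquad t_2+\kappa_3t_3=(1+\kappa_1)t_1.$$
Up to scale, the solution is
$$t=(1+\kappa_3+\kappa_2\kappa_3,\ \ 1+\kappa_1+\kappa_3,\ \ \kappa_1+\kappa_2+\kappa_1\kappa_2).$$
It is positive, so $U=\mathbb R^9$.

Each of three single reversals changes the stable rule: agent 3 ranks arm 1 just below her partner, agent 1 ranks arm 3 just above hers, or agent 2 ranks arm 3 just above hers. Conversely, the bold matching is always stable. If none of these three comparisons is reversed, the only possible Pareto improvement swaps agents 1 and 2, and it is blocked by agent 3 and arm 1.

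The market is therefore repayable for all scores consistent with the table, and
$$c(\theta)=\frac{2\sigma^2}{\sqrt\pi}\cdot\frac{\sum_i\sqrt{(1+\kappa_i)t_i}}{\sqrt{\min\{\kappa_1t_1l_1^2,\ \kappa_2t_2l_2^2,\ t_3g_3^2\}}}.$$

### 7.2. Dynamic Markets of All Three Types

Take two agents and three arms, where arm $i$ ranks agent $i$ first for $i=1,2$. There are four states, with generic probabilities. The profiles of arms 1 and 2 in these states are
$$(e_1,0),\quad(0,e_1),\quad(e_2,0),\quad(0,e_2).$$
Arm 3 has profile $e_3-e_1$. Suppose $\theta_{i2}>0$, $|\theta_{i3}|<\theta_{i1}$ and $\theta_{11}\theta_{22}\ne\theta_{12}\theta_{21}$. The stable rule always gives arm $i$ to agent $i$.

**Repayable.** Swapping the agents yields the regret vectors $\pm(\theta_{11},-\theta_{21})$ and $\pm(\theta_{12},-\theta_{22})$. These can balance any plan, so $U=\mathbb R^6$. Debts in direction $e_3$ cannot cancel, so $V_i=\operatorname{span}(e_1,e_2)$. A plan lies in $W_V$ exactly when each agent $i$ receives arm 3 with weight at least $2\sigma^2/\Delta_i^2$, where $\Delta_i=\theta_{i1}-\theta_{i3}$. The optimal gap is asymptotically
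$$\frac{2\sigma^2}{\sqrt\pi}\Big(\frac1{\Delta_1}+\frac1{\Delta_2}\Big)\sqrt{\log T}.$$

**Free.** Change arm 3's profile to $-e_3-e_1$ in the last two states. Giving arm 3 to an agent once in the first state and once in the third cancels the $e_3$ debt, and swaps balance the rest. Hence $V^2=\mathbb R^6$ and the gap is bounded. Yet by Lemma D.1, every consistent policy assigns arm 3 in $\Omega(\log T)$ rounds, and all these matchings are unstable.

**Costly.** Keep only the first two states and delete the second coordinate. The sum $r_1/\theta_{11}+r_2/\theta_{21}$ is zero for actions that avoid arm 3 and positive for the others. No balanced plan uses arm 3, so the gap has order $\log T$.

## References

Blackwell D (1956) An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6:1–8.

Cen SH, Shah D (2022) Regret, stability & fairness in matching markets with bandit learners. *AISTATS*.

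Gale D, Shapley LS (1962) College admissions and the stability of marriage. *Amer. Math. Monthly* 69:9–15.

Garivier A, Kaufmann E (2016) Optimal best arm identification with fixed confidence. *COLT*.

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35:715–743.

Hao B, Lattimore T, Szepesvári C (2020) Adaptive exploration in linear contextual bandit. *AISTATS*.

Kong F, Li S (2023) Player-optimal stable regret for bandit learning in matching markets. *SODA*.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6:4–22.

Li Y, Wang CH, Cheng G, Sun WW (2022) Dynamic matching bandit for two-sided online markets. arXiv:2205.03699.

Lin S, Mauras S, Perchet V, Merlis N (2026) Adaptive bandit algorithms for contextual matching markets. arXiv:2605.28290.

Liu LT, Mania H, Jordan MI (2020) Competing bandits in matching markets. *AISTATS*.

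Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12:389–434.

van der Vaart AW (1998) *Asymptotic Statistics*. Cambridge University Press.

Xu L, Ma G, Weng P, Xia Z (2026) Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963.

# Appendix

Appendix A analyzes the repayment algorithm. Appendix B develops the geometry of plans. Appendices C and D prove the upper and lower bounds.

## A. Proof of Theorem 4.1

Fix $0<\varepsilon<\min(\rho/2,\gamma/4)$. Let $\mathcal E$ be the event that every agent's Gram matrix from the learning step is at least $\phi hI/2$ and that $|\hat\theta-\theta|\le\varepsilon$.

By the matrix Chernoff bound (Tropp 2012), the first requirement fails with probability at most $Nde^{-\phi h/8}$. Given the design, $\hat\theta-\theta$ is centered Gaussian. Hence, for large $A$,
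$$\mathbb P(\mathcal E^c)\le Ce^{-c_0h}=O(1/T),\qquad\mathbb E\big[|\hat\theta-\theta|\mathbf 1_{\mathcal E}\big]\le\sigma\sqrt{2Nd/(\phi h)}.$$
The event $\mathcal E^c$ contributes $O(1)$ to the gap.

Condition on learning data in $\mathcal E$. Then $\bar m_{\hat\theta}=\bar m_\theta$, each ledger increment $\zeta$ has $|\zeta|\le b$, and $|Q(h)|\le bh$. In a repayment round the matching minimizes $Q^\top\zeta$, so, given the past,
$$\mathbb E[Q^\top\zeta]\le-(\gamma-2\varepsilon)|Q|\le-\gamma|Q|/2.$$
Since $|Q|>\sqrt h$, for large $T$ we get
$$\mathbb E|Q+\zeta|\le|Q|+\frac{2\mathbb E[Q^\top\zeta]+b^2}{2|Q|}\le|Q|-\frac\gamma4.$$
Let $\tau$ be the length of the repayment step if there were no horizon. Optional stopping gives $\mathbb E\tau\le4bh/\gamma$. Azuma's inequality gives $\mathbb P(\tau>T-h)\le e^{-c_0T}$ for large $T$, so that event contributes $O(1)$.

On its complement $|Q(T)|\le\sqrt h$. Exploitation changes neither $R$ nor $Q$, so
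$$|R(T)-Q(T)|\le2|\hat\theta-\theta|(h+\tau).$$
Take expectations and use $|R|_1\le\sqrt N|R|$. ∎

## B. Geometry of Plans

Throughout this appendix $\theta$ is regular. Put $S=E(\mathbb R^{Nd})$ and $F=E(V)$. Fix a balanced plan $f$ with support $S$. For $1\le\ell\le q$, fix a $V^{\ell-1}$-plan $f^\ell$ with support $E(V^{\ell-1})$. The ranges of $\Phi_i(f)$ and $\Phi_i(f^\ell)$ are $U_i$ and $V_i^\ell$.

We use two facts repeatedly. If $u\perp U$, then $\|u\|_w$ depends only on the weights outside $S$. If $v\perp V_i$, then
$$v^\top D_i(w)=-\sum_{a\notin F}w_a\,v^\top x_i^a,\qquad v^\top\Phi_i(w)v=\sum_{a\notin F}w_a(v^\top x_i^a)^2.\tag{B.1}$$
In particular, $s_i^V(w)^2\le\sum_{a\notin F}w_a$ by the Cauchy–Schwarz inequality.

**Lemma B.1 (Separation).** *Let $Y$ be a profile subspace, $w\in W_Y$ and $\eta>0$. There is $\varepsilon>0$ such that $\|\lambda-\theta\|_w\ge1-\eta$ whenever $\lambda\in\mathrm{Alt}(\theta)$ and $|P_Y(\lambda-\theta)|\le\varepsilon$. If $H_Y=\emptyset$, then $|P_Y(\lambda-\theta)|$ is bounded away from zero on $\mathrm{Alt}(\theta)$.*

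*Proof.* It suffices to treat one chamber $\mathcal C\subseteq\mathrm{Alt}(\theta)$. If $P_Y\theta\notin P_Y\mathcal C$, then by (R1) no $\lambda\in\mathcal C$ qualifies when $\varepsilon$ is small.

Otherwise choose $\lambda^0\in\mathcal C$ with $P_Y\lambda^0=P_Y\theta$, and $\delta>0$ such that $\mathcal C$ contains the closed $\delta$-ball about $\lambda^0$. Take $\varepsilon<\delta$, and put $t=\varepsilon/\delta$ and $e=P_Y(\lambda-\theta)$. By convexity,
$$\lambda'=(1-t)\lambda+t\big(\lambda^0-(1-t)e/t\big)\in\mathcal C.$$
Also $\lambda'-\theta=(1-t)(\lambda-\theta-e)+t(\lambda^0-\theta)$ is orthogonal to $Y$. Thus
$$1\le\|\lambda'-\theta\|_w\le\|\lambda-\theta\|_w+O(\varepsilon).$$
For the last statement take $w=0$ and $\eta=1/2$. ∎

**Lemma B.2 (Persistence).** *Every $X$-plan $w$ extends to a smooth family of plans $w(\vartheta)$, for $\vartheta$ near $\theta$, with $w(\theta)=w$, constant support, $r^\vartheta(w(\vartheta))=0$ and $D(w(\vartheta))\in X$.*

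*Proof.* Restrict the matrix in (R2) to the columns in the support of $w$. By (R2) its rank is constant near $\theta$, so the orthogonal projection onto its kernel is smooth in $\vartheta$. Apply this projection to $w$. The coordinates remain positive near $\theta$. ∎

**Lemma B.3 (Compactness).** *Let $X$ be a profile subspace and $\theta^k\to\theta$. Let $w^k$ be plans such that $r^{\theta^k}(w^k)$ is bounded and*
$$|P_X^\perp D(w^k)|^2\le C\Big(1+\sum_{a\notin E(X)}w_a^k\Big).$$
*There is a plan $w$ such that, along a subsequence, $r^{\theta^k}(w^k)\to r(w)$ and $w_a^k\to w_a$ for all $a\notin E(X)$.*

*Proof.* Call a nonzero plan $g$ *removable* from $w^k$ if $r^{\theta^k}(g)=0$, $D(g)\in X$, and its support lies in $E(X)\cap\operatorname{supp}w^k$. Subtracting the largest feasible multiple of $g$ shrinks the support of $w^k$ and affects neither the hypotheses nor the conclusion. We may therefore assume that no plan is removable from any $w^k$.

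Suppose the sequence is unbounded. Along a subsequence, $|w^k|\to\infty$ and $w^k/|w^k|\to g\ne0$. The hypotheses make $g$ an $X$-plan, so its support lies in $E(X)$. For large $k$ it also lies in $\operatorname{supp}w^k$. The plan $g(\theta^k)$ of Lemma B.2 is then removable, a contradiction. Hence the sequence is bounded, and any limit point serves as $w$. ∎

Call $w$ *certifying* if $\inf_{\lambda\in\mathrm{Alt}(\theta)}\|\lambda-\theta\|_w>1$ and $w$ is positive on every action $(z,\bar m_\theta(z))$.

**Lemma B.4 (Lifting).** *Let $\eta>0$.*

*(a) If $w\in W_U$, some certifying plan $\tilde w$ has $r(\tilde w)=(1+\eta)r(w)$.*

*(b) If $w\in W_V$ is balanced, some balanced certifying plan $\tilde w$ has $s_i^0(\tilde w)\le(1+\eta)s_i^V(w)+\eta$ for all $i$.*

*Proof.* In (a), take $Y=U$ and $\tilde w=(1+\eta)w+Mf$. In (b), take $Y=V$ and
$$\tilde w=(1+\eta)w+\sum_{\ell=1}^qM_\ell f^\ell,\qquad M_\ell=M^{6^{q-\ell}}.$$
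Lemma B.1 gives $\varepsilon>0$ such that $\|\lambda-\theta\|_{(1+\eta)w}\ge(1+\eta)^{1/4}$ for alternatives with $|P_Y(\lambda-\theta)|\le\varepsilon$. For all other alternatives, $\|\lambda-\theta\|_{\tilde w}^2\ge c_0M\varepsilon^2$. So $\tilde w$ is certifying for large $M$. Its regret is as stated because the added plans are balanced.

For the bound in (b), let $v^\top\Phi_i(\tilde w)v\le1$. Then $|P_{V_i^\ell}v|\le CM_\ell^{-1/2}$. We have $D_i(f^1)=0$. For $\ell\ge2$ we have $D_i(f^\ell)\in V_i^{\ell-1}$, so
$$M_\ell|v^\top D_i(f^\ell)|\le CM_\ell M_{\ell-1}^{-1/2}\le CM^{-2}.$$
The vector $v'=P_{V_i}^\perp v$ is within $CM^{-1/2}$ of $v$. Hence, for large $M$,
$$(v'^\top\Phi_i(w)v')^{1/2}\le(1+\eta)^{-1/2}+CM^{-1/2}\le1.$$
It follows that $v^\top D_i(\tilde w)\le(1+\eta)s_i^V(w)+O(M^{-1/2})$, uniformly in $v$. ∎

**Proof of Lemma 6.1.** Let $\theta$ be costly. A neighborhood of $\theta$ misses $\mathrm{Alt}(\theta)$, so a large multiple of the all-ones plan lies in $W_U$. Thus $c(\theta)<\infty$. If $w^k\in W_U$ and $r(w^k)\to0$, Lemma B.3 with $X=\mathbb R^{Nd}$ gives a balanced $w\in W_U$. But a balanced plan is supported in $S$, so $\|u\|_w=0$ on the nonempty set $H_U$. This is a contradiction.

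Let $\theta$ be repayable. Then $0\in W_U$, and Lemma B.4(a) gives a balanced plan in $W_V$. Thus $c(\theta)<\infty$. Suppose balanced plans $w^k\in W_V$ have $s_i^V(w^k)\to0$ for all $i$. By (B.1),
$$|P_{V_i}^\perp D_i(w^k)|^2\le C\,s_i^V(w^k)^2\sum_{a\notin F}w_a^k.$$
Lemma B.3 with $X=V$, together with (B.1), gives a balanced $w\in W_V$ with $P_V^\perp D(w)=0$. This is a $V$-plan, so it is supported in $F$. Then $\|u\|_w=0$ on the nonempty set $H_V$, again a contradiction. ∎

## C. Proof of Theorem 6.1

The *cost* of a procedure is the expected $\ell_1$ norm of the regret vector accumulated while it runs. The gap is at most the sum of the costs of successive procedures. Each procedure uses fresh data and stops when the horizon is reached. Unless stated otherwise, our bounds hold for any number of remaining rounds up to $T$.

Local procedures have a regular center $\theta^0$, and all objects of Section 5 are computed at $\theta^0$. To *execute* an action, wait for its state, playing $\bar m_{\theta^0}$ in the meantime and discarding those observations. This takes $O(1)$ expected rounds. To *commit* is to play $\bar m_{\theta^0}$ until the end.

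Suppose fixed counts $n$ have been executed, and let $Y=\prod_i\operatorname{range}\Phi_i(n)$. The least squares solution nearest to $\theta^0$ is
$$\hat\theta=\theta^0+P_Y(\theta-\theta^0)+\xi,\qquad\xi_i\sim N(0,\sigma^2\Phi_i(n)^+)\text{ independently}.\tag{C.1}$$

The *fallback* plays every action $\lceil L^2\rceil$ times, with arbitrary matchings while waiting, and then follows the stable rule of the least squares estimate. That rule is wrong with probability at most $Ce^{-c_0L^2}$, locally uniformly in $\theta$. The fallback therefore costs at most $J(\theta)L^2$, where $J$ is bounded on compact subsets of $\Theta$.

### C.1. Repayable and Costly Centers

**Lemma C.1.** *Let $\theta^0$ be regular and repayable ($\beta=1/2$) or costly ($\beta=1$), and let $c'>c(\theta^0)$. There are an open ball $B\ni\theta^0$, a constant $C_B$ and a procedure whose cost is*

*(i) at most $C_B|\theta|L+J(\theta)L^2$ for every $\theta\in\Theta$;*

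*(ii) at most $c'L^\beta$ if $\theta\in B$, $T\ge C_B$, and at least $T/2$ rounds remain.*

*Proof.* By Lemma B.4, choose a certifying plan $w$ as follows. In the costly case, require $|r(w)|_1<c'$. In the repayable case, require that $w$ is balanced and that, for some $\eta>0$,
$$(1+\eta)\sigma\sqrt{2/\pi}\sum_is_i^0(w)<c'.$$
In that case let $w(\cdot)$ be the family of Lemma B.2. The procedure is:

1. Execute $n=\lceil Lw\rceil$ and compute (C.1). If $|\hat\theta-\theta^0|>\varepsilon$, switch to the fallback.
2. In the repayable case, execute further actions to raise the counts to $\lceil(1+\eta)Lw(\hat\theta)\rceil$.
3. Commit.

Put $\kappa=\inf_{\lambda\in\mathrm{Alt}(\theta^0)}\|\lambda-\theta^0\|_w>1$. Take $\varepsilon$ so small that every $\vartheta$ with $|\vartheta-\theta^0|\le\varepsilon$ lies in the chamber of $\theta^0$ and has $\|\vartheta-\theta^0\|_w\le(\kappa-1)/2$. In the repayable case, also require $(1+\eta)w(\vartheta)\ge w$, so that step 2 is feasible. Let $B$ be the open $\varepsilon/2$-ball about $\theta^0$.

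(i) The executions take $O(L)$ expected rounds. Committing costs nothing unless $\theta\in\mathrm{Alt}(\theta^0)$. In that case, passing the test requires $\|\xi\|_w\ge(\kappa+1)/2$, and hence
$$2\|\xi\|_n^2\ge2L\big((\kappa+1)/2\big)^2.$$
The left side is chi-squared with at most $Nd$ degrees of freedom. This event has probability $O(1/T)$ uniformly in $\theta$, so committing costs at most $C|\theta|$.

(ii) Uniformly on $B$, the test fails with probability at most $Ce^{-c_0L}$. The executions remain unfinished with probability $O(L/T)$. These two events contribute $o(1)$, and we work on their complement.

In the costly case $R=Lr^\theta(w)+O(1)$, and $|r^\theta(w)|_1\le|r(w)|_1+C\varepsilon$.

In the repayable case, $r^{\hat\theta}(w(\hat\theta))=0$. Also $D(w(\hat\theta))\in Y$, because the support of $w$ includes the stable rule. Therefore
$$R_i=-(1+\eta)L\,\xi_i^\top D_i(w(\hat\theta))+O(1).$$
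Here $|D(w(\hat\theta))-D(w)|\le C\varepsilon$ and $\mathbb E|\xi|\le C/\sqrt L$. The variable $\xi_i^\top D_i(w)$ is centered Gaussian with variance at most $\sigma^2s_i^0(w)^2/L$. The cost is thus at most
$$(1+\eta)\sqrt L\Big(\sigma\sqrt{2/\pi}\sum_is_i^0(w)+C\varepsilon\Big)+O(1).$$
In both cases the coefficient of $\varepsilon$ does not depend on $\varepsilon$. Taking $\varepsilon$ small and then $T$ large proves (ii). ∎

For Remark 6.1, omit step 2 at a repayable center. Bound (i) still holds, so the policy is consistent. At $\theta=\theta^0$ its gap is $L|r(w)|_1+O(1)=O(1)$.

### C.2. Free Centers

**Lemma C.2.** *Let $\theta^0$ be regular and free. There are an open ball $B\ni\theta^0$, a constant $C_B$ and a procedure, called a trial, that ends by aborting or committing and has these properties:*

*(i) its cost, including commitment, is at most $C_B(1+|\theta|)$ for every $\theta\in\Theta$;*

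*(ii) it aborts with probability at most $1/2$ if $\theta\in B$;*

*(iii) its expected time until aborting or committing is at most $C_B\sqrt T$.*

*Proof.* By Lemma B.1, choose $\varepsilon>0$ with $|P_V(\lambda-\theta^0)|\ge2\varepsilon$ on $\mathrm{Alt}(\theta^0)$. Shrink $\varepsilon$ and rescale the plans $f^\ell$ so that, for $|\vartheta-\theta^0|\le\varepsilon$, the families $f^\ell(\vartheta)$ of Lemma B.2 are defined and their nonzero entries lie in $[1,C]$.

The trial keeps a running target plan, initially zero. It has epochs $k=k_0,\dots,k_0+\lceil L^2\rceil$. In each epoch it sets $\hat\theta^0=\theta^0$ and does the following for $\ell=1,\dots,q$.

1. Repeat $n_{k,\ell}=k^{6^{q-\ell}}$ times: add $f^\ell(\hat\theta^{\ell-1})$ to the target, and execute actions until the cumulative counts equal the integer parts of the target.
2. Each repetition executes every action of $E(V^{\ell-1})$ at least once. Keep one observation per action and repetition, and compute $\hat\theta^\ell$ from these by (C.1).
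3. Abort if $|\hat\theta^\ell-\theta^0|>\varepsilon$.

After the last epoch it commits. In step 2 we have $Y=V^\ell$, and the noise $\xi^{k,\ell}$ has covariance $O(1/n_{k,\ell})$. We regard these noises as drawn in advance. Since $n_{k,\ell}\ge k$,
$$\mathbb P(|\xi^{k,\ell}|\ge\varepsilon/2)\le Ce^{-c_0k}.$$

Let $B$ be the open $\varepsilon/2$-ball about $\theta^0$. A union bound proves (ii) for large $k_0$. The number of executions is bounded by a polynomial in $L$, which proves (iii).

For (i), first let $\theta\in\mathrm{Alt}(\theta^0)$. Surviving epoch $k$ requires $|\xi^{k,q}|\ge\varepsilon$. The expected length of epoch $k$ is polynomial in $k$, so the expected number of rounds spent in epochs is bounded. The trial commits with probability at most $Ce^{-c_0L^2}=O(1/T)$. Its cost is therefore at most $C|\theta|$.

Now let $\bar m_\theta=\bar m_{\theta^0}$. Waiting and committing cost nothing. At all times the executed counts differ from the target by a bounded vector, which contributes at most $C|\theta|$. An added plan $g=f^\ell(\hat\theta^{\ell-1})$ has $D(g)=0$ if $\ell=1$. If $\ell\ge2$, it is balanced at $\hat\theta^{\ell-1}$ and has $D(g)\in V^{\ell-1}$. By (C.1),
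$$\theta_i^\top D_i(g)=-(\xi_i^{k,\ell-1})^\top D_i(g).$$
The expected sum of the absolute values of all these terms is at most
$$C\sum_k\sum_{\ell\ge2}n_{k,\ell}\,n_{k,\ell-1}^{-1/2}\le Cq\sum_kk^{-2}<\infty.\qquad∎$$

### C.3. Combining the Procedures

Every open cover of a subset of $\mathbb R^{Nd}$ has a countable subcover. Cover the regular free parameters by balls $B_1,B_2,\dots$ from Lemma C.2, with constants $C_1,C_2,\dots$.

For each $\beta\in\{1/2,1\}$ and each rational $c'$, cover the regular parameters with exponent $\beta$ and $c(\theta)<c'$ by countably many balls from Lemma C.1. List all of these as $(B_j',C_j',c_j',\beta_j)$, $j\ge1$.

**Phase 1.** For $\tau=1,\dots,\lfloor L^{1/5}\rfloor$, let $2^{j-1}$ be the largest power of two dividing $\tau$. Run trial $j$ if it exists and $C_j\le\tau$. Proceed to Phase 2 if no trial commits.

**Phase 2.** Play every action $\lceil L^{1/5}\rceil$ times and compute the least squares estimate $\tilde\theta$. Call $j\le L$ *eligible* if $C_j'\le L$ and $B_j'$ contains the closed $L^{-1/20}$-ball about $\tilde\theta$. Run an eligible procedure that minimizes $c_j'L^{\beta_j}$. If none is eligible, run the fallback.

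Fix $\theta\in\Theta$. Phase 1 and the sampling in Phase 2 cost $O(L^{2/5})$. By Lemma C.1(i), the final procedure costs $O(L^2)$ conditionally on any history. Thus $G_T(\theta)=O(L^2)$.

If $\theta$ is regular and free, it lies in some $B_j$. From some index on, trial $j$ is run once in every $2^j$ indices. So index $\tau$ is reached with probability at most $C2^{-\tau/2^j}$. The total cost is at most
$$C\sum_\tau\tau2^{-\tau/2^j}+CL^2\,2^{-L^{1/5}/2^j}=O(1).$$

Suppose $\theta$ is regular and not free, with exponent $\beta$. Fix a rational $c'>c(\theta)$. We have
$$\mathbb P(|\tilde\theta-\theta|>L^{-1/20})\le Ce^{-c_0L^{1/10}}.$$
By Lemma C.2(iii) and Markov's inequality, the final procedure starts after round $T/2$ with probability $O(L/\sqrt T)$. Both probabilities are $o(L^{-2})$, so these events contribute $o(1)$.

Outside them, every eligible ball contains $\theta$. For large $T$, a fixed listed ball that contains $\theta$ and has parameters $(c',\beta)$ is eligible. Lemma C.1(ii) then bounds the cost of the selected procedure by $c'L^\beta$. Hence $G_T(\theta)\le c'L^\beta+O(L^{2/5})$. Let $c'\downarrow c(\theta)$. ∎

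## D. Proof of Theorem 6.2

Fix a consistent policy, and let $n$ count all actions played up to time $T$.

### D.1. Information Constraints

Call $u$ *detectable at $\theta$* if:

- each $u_i$ is orthogonal to agent $i$'s stable profiles;
- $\lambda=\theta+u\in\mathrm{Alt}(\theta)$;
- $\lambda_i^\top(\nu_i(\lambda)-\nu_i(\theta))\ne0$ for some $i$.

For fixed $u$, this is an open condition on $\theta\in\Theta$.

**Lemma D.1.** *If $u$ is detectable at $\theta$ and $\varepsilon\in(0,1)$, then $\mathbb P_\theta(\|u\|_n^2\le(1-\varepsilon)L)\to0$.*

*Proof.* Let $\mathcal A$ be the event that $\|u\|_n^2\le(1-\varepsilon)L$, that $|r(n)|_1\le\sqrt T$, and that all empirical state frequencies are within $T^{-1/3}$ of $p$. The last two conditions hold with $\mathbb P_\theta$-probability tending to one. It therefore suffices to show that $\mathbb P_\theta(\mathcal A)\to0$.

The regret of agent $i$ under $\lambda$ is
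$$\sum_t\lambda_i^\top\big(\bar x_i^\lambda(z_t)-\bar x_i^\theta(z_t)\big)+r_i(n)-\sum_an_a\,u_i^\top x_i^a.$$
There are finitely many actions, so $|u_i^\top x_i^a|\le C(u_i^\top x_i^a)^2$. The last sum is therefore $O(L)$ on $\mathcal A$. For some $i$ and all large $T$, the first sum has absolute value at least $c_0T$ on $\mathcal A$. Consistency at $\lambda$ gives $\mathbb P_\lambda(\mathcal A)\le T^{-1+o(1)}$.

The log-likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_\lambda$ is $\|u\|_n^2+M$, where the martingale term satisfies $\mathbb E_\theta\exp(sM-s^2\|u\|_n^2)=1$ for all $s$. Taking $s=\varepsilon/4$ gives $\mathbb P_\theta(\mathcal A,\ M>\varepsilon L/2)\le e^{-\varepsilon^2L/16}$. Hence
$$\mathbb P_\theta(\mathcal A)\le T^{1-\varepsilon/2}\,\mathbb P_\lambda(\mathcal A)+e^{-\varepsilon^2L/16}\to0.\qquad∎$$

Let $\theta$ be regular and $Y\in\{U,V\}$. The set $H_Y$ is open in $Y^\perp$. For each alternative chamber, Assumption 6.1 gives an $i$ for which $e=\nu_i(\lambda)-\nu_i(\theta)$ is nonzero. By (R3), the affine function $u\mapsto(\theta_i+u_i)^\top e$ is nonzero at $u=0$, and hence on a dense subset of $Y^\perp$. So $H_Y$, if nonempty, contains a dense sequence $u^1,u^2,\dots$ of detectable vectors.

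### D.2. Costly Markets

Take $Y=U$, and suppose $\liminf_TG_T(\theta)/L<c'$. By Markov's inequality, $|r(n/L)|_1\le c'$ with probability bounded away from zero along a sequence of horizons. Together with Lemma D.1, this gives, for each $k$, a plan $w^k$ with
$$|r(w^k)|_1\le c',\qquad\|u^j\|_{w^k}^2\ge1-1/k\quad(j\le k).$$
Lemma B.3 with $X=\mathbb R^{Nd}$ gives a plan $w$ with $|r(w)|_1\le c'$ and $\|u^j\|_w\ge1$ for all $j$. By density, $w\in W_U$. Thus $c(\theta)\le c'$, which proves (b).

### D.3. Repayable Markets

For rational $c'>0$ and integer $T_0$, consider the Borel set
$$\mathcal E=\{\vartheta\in\Theta:G_T(\vartheta)\le c'\sqrt{\log T}\text{ for all }T\ge T_0\}.$$
We show that $c(\theta)\le c'$ for every regular repayable $\theta$ at which $\mathcal E$ has Lebesgue density one. This proves (a). Indeed, a regular parameter violating (a) then belongs to one of countably many such sets without being a density point of it. These parameters form a null set by the Lebesgue density theorem.

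All objects of Section 5 are computed at $\theta$, and we take $Y=V$.

**Step 1: A local prior.** Fix $k\ge2$. Choose a ball about $\theta$ of radius at most $1/k$, contained in its chamber, throughout which $u^1,\dots,u^k$ are detectable. Let $\mathcal E_k$ be the intersection of this ball with $\mathcal E$. Since $\theta$ is a density point, for small $b>0$ the prior $N(\theta,b^2I)$ gives $\mathcal E_k$ mass at least $1-k^{-2}$.

Draw $\vartheta$ from this prior and run the policy. Put $w=n/L$ and $\delta=\sigma^2/(b^2L)$.

**Step 2: Posterior uncertainty.** Given the history, $\vartheta_i$ is Gaussian with precision matrix $(L/\sigma^2)(\Phi_i(w)+\delta I)$. So $\vartheta_i^\top D_i(n)/\sqrt L$ is conditionally Gaussian with standard deviation $\sigma\tau_i$, where
$$\tau_i^2=D_i(w)^\top(\Phi_i(w)+\delta I)^{-1}D_i(w).$$
Let $\psi_k(s)=\mathbb E\min(k,s|Z|)$, with $Z$ standard normal. Among Gaussian variables of a given variance, the centered one has the stochastically smallest absolute value. Also, $\vartheta_i^\top D_i(n)=R_i(T)$ when $\vartheta\in\mathcal E_k$. For $T\ge T_0$, therefore,
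$$\mathbb E\sum_i\psi_k(\sigma\tau_i)\le\mathbb E\sum_i\min\Big(k,\frac{|\vartheta_i^\top D_i(n)|}{\sqrt L}\Big)\le c'+\frac Nk.\tag{D.1}$$

**Step 3: Selecting an outcome.** Consider the event
$$\vartheta\in\mathcal E_k,\qquad|r^\vartheta(w)|_1\le1/k,\qquad\|u^j\|_w^2\ge1-1/k\quad(j\le k).\tag{D.2}$$
For each $\vartheta\in\mathcal E_k$, its conditional probability tends to one, by Markov's inequality and Lemma D.1. By dominated convergence, we can choose $T\ge T_0$ so that (D.2) has probability at least $1-2k^{-2}$ and $\delta\le1/k$. By (D.1), some outcome $(\theta^k,w^k,\tau^k)$ satisfies (D.2) and
$$\sum_i\psi_k(\sigma\tau_i^k)\le\frac{c'+N/k}{1-2k^{-2}}.$$

**Step 4: Passing to the limit.** Along a subsequence, $\tau_i^k\to\tau_i^*\in[0,\infty]$ for every $i$. Since $\psi_k\ge\psi_M$ for $k\ge M$, we get $\sum_i\psi_M(\sigma\tau_i^*)\le c'$ for every $M$, where $\psi_M(\infty)=M$. Letting $M\to\infty$ gives
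$$\sigma\sqrt{2/\pi}\sum_i\tau_i^*\le c'.$$
In particular, the $\tau_i^k$ are bounded along the subsequence. By the Cauchy–Schwarz inequality, for every $v$,
$$v^\top D_i(w^k)\le\tau_i^k\big(v^\top\Phi_i(w^k)v+|v|^2/k\big)^{1/2}.\tag{D.3}$$
Applied to unit vectors $v\perp V_i$, this inequality and (B.1) verify the hypothesis of Lemma B.3 with $X=V$.

Let $w^*$ be the resulting plan. By (D.2), it is balanced and has $\|u^j\|_{w^*}\ge1$ for all $j$, so $w^*\in W_V$. For $v\perp V_i$, the two expressions in (B.1) depend only on weights outside $F$, and these weights converge. Passing to the limit in (D.3) gives $s_i^V(w^*)\le\tau_i^*$. Hence
$$c(\theta)\le\sigma\sqrt{2/\pi}\sum_is_i^V(w^*)\le c'.\qquad∎$$
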